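\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{argmin}}

\title{Strong Star Quasiconvexity in Normed Spaces: a Dichotomy for the Linear Rate of First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The class of strongly star quasiconvex functions on $\R^n$ does not depend on the norm. We show that the speed of first-order methods on this class does. For the proximal point algorithm with parameter $\beta$ and modulus $\gamma$, the worst-case number of iterations per digit of accuracy has order $(\beta\gamma)^{-1}$ in a Euclidean norm. We prove that it has order $(\beta\gamma)^{-2}$ in \emph{every} other norm when $n\ge3$. The same dichotomy, $L/\gamma$ against $(L/\gamma)^2$, holds for steepest descent on $L$-smooth functions satisfying the restricted secant inequality. In particular, greedy coordinate descent can be slower than random coordinate descent by an unbounded factor already in $\R^3$. In the plane the dichotomy gives way to a continuum: the exponent of the proximal point algorithm never exceeds $3/2$, and it equals $\max\{1,\frac12+\frac1p\}$ for the $\ell_p$ norm, $1\le p<\infty$.

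\medskip
\noindent{\small \emph{Keywords}: Star quasiconvexity; Proximal point methods; Steepest descent; Lower bounds; Inner product spaces}

\medskip
\noindent{\bf AMS subject classifications:} 90C26; 65K05; 46C15
\end{abstract}

\section{Introduction}

Let $K\subseteq\R^n$ be closed and $h:K\to\R$ be lower semicontinuous (lsc). We consider the problem
\begin{equation}\label{P}
 \min_{x\in K}\,h(x), \tag{P}
\end{equation}
where $K$ is star-shaped at a solution $\overline x$ and $h$ is strongly star quasiconvex with modulus $\gamma>0$. Roughly speaking, $h$ grows at least quadratically along each ray from $\overline x$, and different rays are unrelated.

Khanh and Lara \cite{KL} proposed this class as a common extension of strong quasiconvexity and strong quasar-convexity. They proved that the Euclidean proximal point algorithm (PPA) with parameter $\beta$ divides the squared distance to $\overline x$ by at least $1+\beta\gamma$ at each step, and observed that this matches the classical estimate for strongly convex functions.

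Differentiable functions of the class are those satisfying the restricted secant inequality of \cite{ZY}. When they are $L$-smooth, the gradient method needs $O(L/\gamma)$ iterations per digit (see \cite{HADR}). The Polyak--{\L}ojasiewicz (PL) argument \cite{KNS}, which also covers greedy coordinate descent and sign descent, gives only $O(L^2/\gamma^2)$. A quadratic lower bound is known when smoothness is weakened to an upper error bound \cite{GGIM}.

The definition makes sense in every normed space, and the class was characterized in that generality in \cite{MSHS}. On $\R^n$, a change of norm only changes the modulus by a bounded factor. It does change the algorithms: steepest descent becomes greedy coordinate descent for $\ell_1$ and sign descent for $\ell_\infty$.

Some Euclidean arguments are known to fail in other norms. Gradient flows of convex functions need not be contractive, and Ohta and Sturm \cite{OS} showed that contractivity of the heat flow singles out inner products among Minkowski norms. Ball-proximal steps may move away from the minimizer of a convex function \cite{GR}. For convex problems, however, linear rates can be recovered from function values \cite{GR,RQ}. In particular, under strong convexity the PPA reduces the optimality gap by the factor $1+\beta\gamma$ in every norm (Remark \ref{rem:convex}). This leads to the following question.

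\medskip
{\it
\centerline{In which norms is strong star quasiconvexity}
\centerline{as good as strong convexity for first-order methods?}
}
\medskip

{\bf Our Contribution:}
First, we answer the question completely for $n\ge3$ (Theorem \ref{thm:main} and Corollary \ref{cor:dich}): only in Euclidean norms. In every other norm, however smooth and however close to a Euclidean one, the complexity is squared. The lower bound is attained by a single smooth unconstrained function, for both the PPA and steepest descent, from an open set of starting points, and for all ways of breaking ties. Second, we deduce that greedy coordinate selection can lose a factor of order $L/\gamma$ against random selection (Corollary \ref{cor:greedy}), in contrast to the strongly convex case \cite{NSLFK}. Third, we show that the plane behaves differently (Theorem \ref{thm:plane}). For small $\beta\gamma$, the PPA needs of the order of $(\beta\gamma)^{-\nu}$ iterations per digit in the worst case, where:
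\[
\begin{array}{l|c}
 \text{norm} & \nu\\ \hline
 \text{Euclidean, any } n & 1\\
 \text{non-Euclidean, } n\ge3 & 2\\
 \text{arbitrary, } n=2 & \text{at most } 3/2\\
 \ell_p,\ 1\le p<\infty,\ n=2 & \max\{1,\ 1/2+1/p\}
\end{array}
\]
The first line is from \cite{KL}. To our knowledge, the lower bound in the second line and the last two lines are new.

\medskip

Section \ref{sec:2} fixes the notation and recalls two results from convex geometry. Section \ref{sec:3} contains the elementary upper bounds. We prove the dichotomy in Section \ref{sec:4}, treat the plane in Section \ref{sec:5}, and list open questions in Section \ref{sec:6}.

\section{Preliminaries}\label{sec:2}

Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^n$ and $\|\cdot\|_*$ is its dual. We call it \emph{Euclidean} if it is induced by some inner product. The standard inner product, norm and basis are $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $e_1,\dots,e_n$, and $\dist$ refers to $|\cdot|$. The duality map is
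\[
 J(v):=\partial\big(\tfrac12\|\cdot\|^2\big)(v)=\{\zeta:\ \langle \zeta,v\rangle=\|v\|^2=\|\zeta\|_*^2\}.
\]
The letters $c,C$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on the norm. We write $A\asymp A'$ for $cA\le A'\le CA$.

\begin{definition}{\rm(\cite{KL})}
Let $\overline x\in\argmin_K h$ and suppose that $[\overline x,y]\subseteq K$ for all $y\in K$. We call $h$ strongly star quasiconvex on $K$ with modulus $\gamma>0$ if
\begin{equation}\label{ssq}
 h(\lambda\overline x+(1-\lambda)y)\le h(y)-\lambda(1-\lambda)\frac\gamma2\|y-\overline x\|^2,\quad\forall\,y\in K,\ \forall\,\lambda\in[0,1].
\end{equation}
\end{definition}

We always normalize $\overline x=0$ and $h(0)=0$. Taking $\lambda=\frac12$ gives $h(y)\ge\frac\gamma8\|y\|^2$. For differentiable $h$ on $\R^n$, condition \eqref{ssq} is equivalent to the restricted secant inequality
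\begin{equation}\label{rsi}
 \langle\nabla h(x),x\rangle\ge\frac\gamma2\|x\|^2,\quad\forall\,x\in\R^n
\end{equation}
(see \cite{KL}, and \cite[Proposition 8]{MSHS} for general norms). We call $h$ \emph{$L$-smooth} if $\|\nabla h(x)-\nabla h(y)\|_*\le L\|x-y\|$ for all $x,y$.

Given $x^0\in K$ and parameters $\beta_k>0$, the PPA and steepest descent (for $K=\R^n$) are
\begin{align}
 x^{k+1}&\in\argmin_{x\in K}\Big\{h(x)+\frac1{2\beta_k}\|x-x^k\|^2\Big\},\tag{PPA}\label{PPA}\\
 x^{k+1}&\in\argmin_{x\in\R^n}\Big\{\langle\nabla h(x^k),x\rangle+\frac1{2\beta_k}\|x-x^k\|^2\Big\}.\tag{SD}\label{SD}
\end{align}
We write $v_k:=x^k-x^{k+1}$, $s_k:=\|v_k\|$ and $r_k:=\|x^k\|$. For smooth unconstrained problems, the optimality conditions are
\begin{equation}\label{opt}
 \beta_k\nabla h(x^{k+1})\in J(v_k)\ \text{ for \eqref{PPA}},\qquad \beta_k\nabla h(x^k)\in J(v_k)\ \text{ for \eqref{SD}}.
\end{equation}

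For a constant parameter $\beta$ we put $\eps:=\beta\gamma/2$ and define the \emph{worst-case rate}
\[
 \mathcal R(\eps):=\inf\ \liminf_{k\to\infty}\frac1k\log\frac1{\|x^k\|},\qquad 0<\eps\le1.
\]
The infimum runs over all $\beta,\gamma$ with $\beta\gamma=2\eps$, all problems \eqref{P} satisfying \eqref{ssq}, and all sequences generated by \eqref{PPA}. Up to a constant, $1/\mathcal R(\eps)$ is the worst-case number of iterations per digit. The function $\frac\gamma4\|x\|^2$ on a segment $[0,x^0]$ gives $x^{k+1}=x^k/(1+\eps)$, so $\mathcal R(\eps)\le\eps$ in every norm. By \cite[Section 5]{KL}, $\mathcal R(\eps)\asymp\eps$ in Euclidean norms.

We use two classical results.

\begin{lemma}\label{lem:classical}
\begin{itemize}
\item[$(a)$] {\rm(\cite{ELR})} The directions of the segments contained in the boundary of a convex body in $\R^n$ form a set of $\sigma$-finite $(n-2)$-dimensional Hausdorff measure. In particular, the remaining directions are dense.
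\item[$(b)$] {\rm(\cite{Kak})} A three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.
\end{itemize}
\end{lemma}

\section{Linear Convergence in Every Norm}\label{sec:3}

We start with two inequalities. The first is the normed version of the proximal inequality in \cite{KL}.

\begin{lemma}\label{lem:basic}
Assume \eqref{ssq} and let $\{x^k\}_k$ be generated by \eqref{PPA} with $\beta_k=\beta$. Then there are $\zeta_k\in J(v_k)$ such that
\begin{equation}\label{radial}
 \langle\zeta_k,x^{k+1}\rangle\ge\eps r_{k+1}^2,\qquad\text{and hence}\qquad s_k\ge\eps r_{k+1}.
\end{equation}
Moreover,
\begin{equation}\label{sep}
 \sum_{i=k}^{j-1}s_i^2\le\|x^j-x^k\|^2,\qquad\forall\,k<j.
\end{equation}
\end{lemma}

\begin{proof}
Comparing $x^{k+1}$ with $(1-\lambda)x^{k+1}$ in \eqref{PPA} gives
\[
 \lambda(1-\lambda)\eps r_{k+1}^2\le\tfrac12\|v_k+\lambda x^{k+1}\|^2-\tfrac12\|v_k\|^2 .
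\]
Divide by $\lambda$ and let $\lambda\downarrow0$ to obtain \eqref{radial}. Put $H_k:=2\beta h(x^k)$. Comparing $x^{k+1}$ with $x^k$ and with $x^j$ gives
\begin{equation}\label{compare}
 H_{k+1}+s_k^2\le H_k,\qquad H_{k+1}+s_k^2\le H_j+\|x^j-x^k\|^2 .
\end{equation}
The first inequality yields $H_{k+1}-H_j\ge\sum_{i=k+1}^{j-1}s_i^2$, and then the second yields \eqref{sep}.
\end{proof}

The next bounds follow from standard arguments of PL type (compare \cite{KNS,HADR}). We include them because our lower bounds match them.

\begin{proposition}\label{prop:upper}{\bf (Upper bounds)}
Assume \eqref{ssq}.
\begin{itemize}
\item[$(a)$] In every norm, \eqref{PPA} with $\beta_k=\beta$ satisfies $h(x^{k+1})\le(1-\theta^2)h(x^k)$, where $\theta:=\eps/(1+\eps)$. Hence $\mathcal R(\eps)\ge\eps^2/8$.
\item[$(b)$] In every norm, if $h$ is $L$-smooth, then \eqref{SD} with $\beta_k=1/L$ satisfies $h(x^{k+1})\le(1-\frac{\gamma^2}{4L^2})h(x^k)$.
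\item[$(c)$] If the norm in $(b)$ is Euclidean, then $r_k^2\le2(1-\frac\gamma{2L})^kr_0^2$.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$: By \eqref{radial}, $r_k\le s_k+r_{k+1}\le s_k/\theta$. Comparing $x^{k+1}$ with $0$ and using \eqref{compare},
\[
 H_{k+1}\le r_k^2-s_k^2\le(\theta^{-2}-1)s_k^2\le(\theta^{-2}-1)(H_k-H_{k+1}).
\]
This is the first claim, and quadratic growth gives the second.

$(b)$: Combine $h(x^{k+1})\le h(x^k)-\frac1{2L}\|\nabla h(x^k)\|_*^2$ with $\|\nabla h(x^k)\|_*\ge\frac\gamma2r_k$ and $h(x^k)\le\frac L2r_k^2$.

$(c)$: Let $\mathcal E_k:=r_k^2+\frac2Lh(x^k)\le2r_k^2$. Expanding $r_{k+1}^2$ and using the descent inequality in $(b)$, we get $\mathcal E_{k+1}\le\mathcal E_k-\frac2L\langle\nabla h(x^k),x^k\rangle\le(1-\frac\gamma{2L})\mathcal E_k$.
\end{proof}

\begin{remark}\label{rem:convex}
Suppose that $h$ is strongly star-convex, that is, \eqref{ssq} holds with $(1-\lambda)h(y)$ in place of $h(y)$ on the right. Comparing $x^{k+1}$ with $x^k/(1+\beta\gamma)$ in \eqref{PPA} gives $h(x^{k+1})\le h(x^k)/(1+\beta\gamma)$ in every norm. For these functions, which include the strongly convex ones, the norm has no effect on the exponent.
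\end{remark}

\section{The Dichotomy in Dimension at Least Three}\label{sec:4}

\subsection{Main Result and Consequences}

\begin{theorem}\label{thm:main}{\bf (Lower bound in every non-Euclidean norm)}
Let $n\ge3$, let $\|\cdot\|$ be non-Euclidean, and let $B\ge1$. There is $C>B$, depending only on the norm and on $B$, with the following property. Whenever $0<\gamma\le L/C$, there are an $L$-smooth function $h:\R^n\to\R$, strongly star quasiconvex with modulus $\gamma$, and a nonempty open set $V\subseteq\R^n\setminus\{0\}$ such that
\begin{equation}\label{lower}
 h(x^{k+1})\ge\Big(1-\frac{C\beta_k\gamma^2}L\Big)h(x^k),\qquad
 \|x^k\|^2\ge\frac{\|x^0\|^2}C\prod_{i<k}\Big(1-\frac{C\beta_i\gamma^2}L\Big)
\end{equation}
for all $k$, for every sequence that starts in $V$ and whose steps satisfy \eqref{PPA} with $K=\R^n$ or \eqref{SD}, with $0<\beta_k\le B/L$.
\end{theorem}

Taking $B=1$ and $L=1/\beta$, and using Proposition \ref{prop:upper}, we obtain a characterization of inner products.

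\begin{corollary}\label{cor:dich}{\bf (Dichotomy)}
Let $n\ge3$. Then $\mathcal R(\eps)\asymp\eps$ if the norm is Euclidean, and $\mathcal R(\eps)\asymp\eps^2$ otherwise.
\end{corollary}

\begin{corollary}\label{cor:greedy}{\bf (Greedy against random coordinates)}
Let $h$ and $V$ be given by Theorem \ref{thm:main} for the $\ell_1$ norm, and let $x^0\in V$. Consider the iteration $x^{k+1}=x^k-\frac1L\partial_{i_k}h(x^k)e_{i_k}$. If $i_k$ maximizes $|\partial_ih(x^k)|$, then
\[
 |x^k|^2\ge c\,(1-C\gamma^2/L^2)^k\|x^0\|_1^2 .
\]
If the $i_k$ are independent and uniform, then
\[
 \mathbb E|x^k|^2\le2\,(1-\gamma/(2nL))^k\|x^0\|_1^2 .
\]
\end{corollary}

\begin{proof}
A greedy step satisfies \eqref{SD} for the $\ell_1$ norm, so \eqref{lower} applies. Next, let $\mathcal E(x):=|x|^2+\frac2Lh(x)\le2\|x\|_1^2$. A step in coordinate $i$ decreases $\mathcal E$ by at least $\frac2Lx_i\partial_ih(x)$. By \eqref{rsi}, the average of this quantity over $i$ is at least $\frac\gamma{nL}\|x\|_1^2\ge\frac\gamma{2nL}\mathcal E(x)$.
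\end{proof}

Here is the idea of the proof of Theorem \ref{thm:main}. Inside a narrow cone, the rays from the minimizer look like vertical lines, and star quasiconvexity says that $h$ increases upwards. Euclidean descent must then go down. In any other norm, steepest descent can regain height by zigzagging. We use this to fold a valley of length about $L/\gamma$ and relative slope about $\gamma/L$ into a bounded region, and we show that the iterates cannot leave it.

The self-similar folding goes back to Whitney \cite{Whi}, and we use the ordering of Lebesgue's space-filling curve (see \cite{Sag}). Replacing segments by zigzags is the basic device of convex integration \cite{Gro}. The function is smoothed by the method of Lasry and Lions \cite{LL}.

\subsection{Admissible Directions}

For the rest of this section, $n\ge3$ and the norm is non-Euclidean. Theorem \ref{thm:main} is invariant under linear changes of coordinates. We write points as $(y,z)\in\R^{n-1}\times\R$, and call $y$ the horizontal part and $e_n$ the vertical direction.

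\begin{lemma}\label{lem:g}
In suitable linear coordinates, $z\mapsto\|(y,z)\|$ has a unique minimizer $g(y)$ for every $y$. It satisfies $g(ty)=tg(y)$ for all $t\in\R$, and
\begin{equation}\label{gain}
 \vartheta:=g(e_1+e_2)+g(e_1-e_2)-g(2e_1)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Call $e\ne0$ regular if the unit sphere contains no segment parallel to $e$. In that case the norm has a unique minimizer on each line parallel to $e$. Let $M_e$ be the set of these minimizers.

Suppose that $M_e$ is a linear subspace for every regular $e$. Then the projection onto $M_e$ along $e$ has norm one. By Lemma \ref{lem:classical}$(a)$ and compactness, every line $\R e$ is the kernel of a projection of norm one. Such a projection maps each subspace containing $e$ into itself. Let $Z$ be a three-dimensional subspace. Restricting the projections with $e\in Z$ and taking adjoints, we see that $Z^*$ satisfies the hypothesis of Lemma \ref{lem:classical}$(b)$. Hence every such $Z$ is Euclidean. The parallelogram law then holds in $\R^n$, a contradiction.

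So we may assume that $e_n$ is regular and $M_{e_n}$ is not a subspace. This set is the graph of a homogeneous function $g$ which is not additive. Choose $a,b$ with $g(a)+g(b)\ne g(a+b)$. They are linearly independent by homogeneity. After changing both signs if necessary, $g(a)+g(b)>g(a+b)$. Finally, choose the horizontal coordinates so that $a=e_1+e_2$ and $b=e_1-e_2$.
\end{proof}

We call the elements of the cone
\[
 \mathcal A:=\{(y,z):\ z<g(y)\}
\]
\emph{admissible}. Note that $-e_n\in\mathcal A$, that $\mathcal A-\R_+e_n\subseteq\mathcal A$, and that $\mathcal A\cap\R_+e_n=\emptyset$. Our curves will lie in $E:={\rm span}\{e_1,e_2,e_n\}$.

\begin{lemma}\label{lem:climb}{\bf (Climbing)}
Let $u=(y,z)\in E$ with $y\ne0$, and let $\mathcal O\subseteq{\rm span}\{e_1,e_2\}$ be an open rhombus with diagonal $[0,y]$. There is a polygonal path in $E$ from $0$ to $u$ such that:
\begin{itemize}
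\item[$(i)$] its edges are admissible and are alternately nonvertical and vertical, the first being nonvertical and the last vertical;
\item[$(ii)$] its nonvertical edges project horizontally to the successive edges of a simple arc, which lies in $\mathcal O$ except for its endpoints.
\end{itemize}
\end{lemma}

\begin{proof}
Define the gain of a planar polygonal arc with edge vectors $y_1,\dots,y_m$ as $G:=\sum_ig(y_i)$. It suffices to find a simple arc from $0$ to $y$ through $\mathcal O$ with $G>z$. Indeed, with $\delta:=(G-z)/(2m)$, we then replace each $y_i$ by the two edges $(y_i,g(y_i)-\delta)$ and $-\delta e_n$.

For $k\in\mathbb N$, consider the following list of edges: $k$ pairs $(e_1+e_2)/k$, $(e_1-e_2)/k$, followed by $2e_2/k$, $-2e_1$, $e_2/k$. Repeating this list $k$ times gives a simple arc from $(0,0)$ to $(0,3)$ in the rectangle $[0,2]\times[0,3]$. By \eqref{gain}, its gain is $k\vartheta+3g(e_2)$.

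Place a small positively homothetic copy of the rectangle in $\mathcal O$. The region between the two is an annulus. Through it, join $0$ to the initial corner, and the final corner to $y$, by disjoint simple polygonal arcs independent of $k$. The gain of the resulting arc tends to $+\infty$ with $k$.
\end{proof}

\subsection{A Long Admissible Curve}

A function that increases upwards cannot decrease along a curve whose later points lie directly above its earlier ones. We measure the distance from this obstruction by
\[
 \rho(x):=\dist(x,\R_+e_n)=\big(|y|^2+\min\{z,0\}^2\big)^{1/2},\qquad x=(y,z).
\]
The function $\rho$ is $1$-Lipschitz for $|\cdot|$, positively homogeneous, and positive on $\mathcal A$. We also use the increasing subadditive function $\omega(t):=\min\{t,\sqrt t\}$.

\begin{proposition}\label{prop:curve}
There are a compact set $\mathcal W\subseteq\mathcal A$ and constants $c_*,C>0$ with the following property. For every $D=2^{m/2}$ with $m\in\{1,4,7,\dots\}$, there are $P\asymp D^2$ and a $C^1$ curve $\xi:\R\to E$ such that:
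\begin{itemize}
\item[$(a)$] $\xi'$ takes values in $\mathcal W$ and is $C$-Lipschitz;
\item[$(b)$] $\xi(t+P)=\xi(t)-De_n$ for all $t$, and $|\xi|\le CD$ on $[0,P]$;
\item[$(c)$] $\rho(\xi(t)-\xi(s))\ge c_*\,\omega(t-s)$ for all $s<t$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a polygonal path satisfying $(b)$.} For $j\in\mathbb Z$, let $f_j$ be $e_1$, $-e_n$ or $e_2$ according as $j\equiv0$, $1$ or $2\pmod 3$. Let $\preceq$ be the coordinatewise order on $E$ in the basis $f_0,f_1,f_2$. Then
\begin{equation}\label{rhoorder}
 \rho(x)\ge\langle x,f_j\rangle\ \text{ for all }j,\qquad \rho(x)=|x|\ \text{ if }x\succeq0 .
\end{equation}
Put
\[
 d_j:=\sum_{i=-\infty}^{j-1}2^{i/2}f_i,\qquad u_j:=d_{j+1}-2d_j,\qquad \mu:=\frac1{\sqrt8-1}\in\,]0,1[ .
\]
Then $\langle d_j,f_j\rangle=\mu2^{j/2}$, $\langle u_j,f_j\rangle=(1-\mu)2^{j/2}$ and $u_{j+3}=\sqrt8\,u_j$.

Let $\Gamma_0(t):=td_0$ for $t\in[0,1]$. The path $\Gamma_{j+1}$ consists of $\Gamma_j$, then an edge $u_j$, then a translate of $\Gamma_j$. We call this edge a \emph{link of level $j$} and traverse it at constant speed in time $8^{\lfloor j/6\rfloor}$. The second copy starts at $d_j+u_j=2^{j/2}f_j$. By induction, $\Gamma_j$ runs from $0$ to $d_j$ in an integer time $T_j\asymp2^j$, and
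\begin{equation}\label{box}
 0\preceq\Gamma_j(t)\preceq d_j,\qquad\Gamma_j(T_j-t)=d_j-\Gamma_j(t).
\end{equation}

Let $b:\R\to E$ be the periodic repetition of $\Gamma_m$ followed by a link of level $m$, and let $P$ be the duration of one period. Since $f_m=-e_n$, the path $b$ satisfies $(b)$. On each interval $[i,i+1]$ with $i\in\mathbb Z$, its velocity is one of the seven vectors $d_0,u_0,\dots,u_5$.

\emph{Step 2: $b$ satisfies $(c)$.} First, $|\Gamma_j(t)|\ge c\,\omega(t)$. This is clear for $t\le1$. If $T_i\le t\le T_{i+1}$ with $i<j$, then $\langle\Gamma_j(t),f_i\rangle\ge\mu2^{i/2}\ge c\sqrt t$. By \eqref{box}, every initial or final piece of $\Gamma_j$ of duration $t$ therefore has a displacement $a\succeq0$ with $|a|\ge c\,\omega(t)$.

Let $s<t$. If $]s,t[$ meets no link, then $b(t)-b(s)=(t-s)d_0$ and we are done. Otherwise, let $j$ be the highest level of a link that it meets. Two links of the same level $j<m$ are always separated by a higher one, so there are two cases.

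Suppose that only one link of level $j$ is met. Then
\[
 b(t)-b(s)=a+\lambda u_j+a',
\]
where $0<\lambda\le1$ and $a,a'\succeq0$ are the displacements of a final and an initial piece of $\Gamma_j$, possibly empty. By \eqref{rhoorder}, $\rho(b(t)-b(s))$ is at least $c\lambda|u_j|$, and also at least $|a+a'|-\lambda|u_j|$. Hence
\[
 \rho(b(t)-b(s))\ge c\,(|a|+\lambda|u_j|+|a'|)\ge c\,\omega(t-s),
\]
by subadditivity of $\omega$.

In the other case, $j=m$ and $[s,t]$ contains exactly $l\ge1$ full copies of $\Gamma_m$, so $t-s\le(l+2)P$. The links of level $m$ and the initial and final pieces of $\Gamma_m$ all have nonnegative $f_m$-coordinate. Thus $\rho(b(t)-b(s))\ge l\mu D\ge c\sqrt{t-s}$.

\emph{Step 3: admissible edges.} The horizontal parts of $d_0,u_0,u_1,u_2$ are
\[
 (\mu,2\mu),\quad(1-\mu,-2\mu),\quad(-1-\mu,-2\mu),\quad(-1-\mu,2-2\mu).
\]
None of the last three is parallel to the first, and at each corner of $b$ one of the two velocities is $d_0$. So we can choose a thin rhombus around the horizontal part of each of the seven velocities, in such a way that the closed rhombi of two consecutive unit steps meet only at their common vertex. For each velocity $u$, let $\pi_u:[0,1]\to E$ be the corresponding path of Lemma \ref{lem:climb}, with constant speed.

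For $N\in\mathbb N$, define
\[
 b_N(t):=b(i/N)+\pi_u(Nt-i)/N,\qquad t\in[i/N,(i+1)/N],\ i\in\mathbb Z,
\]
where $u$ is the velocity of $b$ on that interval. Then $|b_N-b|\le C/N$. By Step 2 we can fix $N$, independently of $m$, so that
\begin{equation}\label{bN}
 \rho(b_N(t)-b_N(s))\ge c\,\omega(t-s)
\end{equation}
whenever $t-s\ge1$. Let $2\ell$ be the shortest duration of an edge in the seven rescaled paths.

On each interval $[i,i+2]$, the path $b_N$ is a translate of one of finitely many paths. The small rhombi lie in the large ones, so the projection of each of these paths is a simple arc. Consequently, for $s<t$ in such an interval, $b_N(t)-b_N(s)$ can be vertical only if $s$ and $t$ belong to the same vertical edge, and then it points downwards. Thus $\rho(b_N(t)-b_N(s))>0$. By compactness, \eqref{bN} holds with a smaller constant whenever $t-s\ge\ell$.

\emph{Step 4: smoothing.} Let $\mathcal W$ be the union of the finitely many segments $[w,w']$, where $w,w'$ are velocities that can occur on consecutive edges of $b_N$. One of the two is a positive multiple of $-e_n$, so $\mathcal W\subseteq\mathcal A$. For $0<\delta\le\ell$, set
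\[
 \xi(t):=\frac1\delta\int_t^{t+\delta}b_N(\tau)\,d\tau .
\]
If $0<t-s\le\ell$, then $(\xi(t)-\xi(s))/(t-s)$ is an average of the velocities of at most two consecutive edges. It therefore belongs to $\mathcal W$, on which $\rho\ge c$. This gives $\xi'\in\mathcal W$, and $(c)$ for $t-s\le\ell$. For $t-s\ge\ell$, $(c)$ follows from \eqref{bN} and $|\xi-b_N|\le C\delta$, once $\delta$ is fixed small enough. Finally, $\xi'$ is $(C/\delta)$-Lipschitz, and $(b)$ is inherited from $b$.
\end{proof}

\subsection{A Valley along the Curve}

We say that $v\neq0$ is \emph{$\eta$-steep} for $p\ne0$ if $\langle p,v\rangle\le-(1-\eta)\|p\|_*\|v\|$. A piecewise $C^1$ path $x(\cdot)$ is $\eta$-steep for a function $F$ if $\dot x$ is $\eta$-steep for $\nabla F(x)$ almost everywhere. This does not depend on the parametrization. Normalizing the vectors shows that, for $\delta<1$,
\begin{equation}\label{stable}
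 \left.\begin{array}{c} v\text{ is $\eta$-steep for }p,\\ \|v'-v\|\le\delta\|v\|,\ \ \|p'-p\|_*\le\delta\|p\|_*\end{array}\right\}
 \ \Longrightarrow\ v'\text{ is $(\eta+4\delta)$-steep for }p'.
\end{equation}

We first study a straight valley. For $w\in\mathcal W$, let
\[
 F_w(x):=\max_{p\in S_w}\Big\{\langle p,x\rangle-\tfrac14|p|^2\Big\},\qquad S_w:=\{p:\ p_n\ge0,\ \langle p,w\rangle=-1\}.
\]
The set $S_w$ is nonempty because $w\notin\R_+e_n$, and $\nabla F_w(x)$ is the standard projection of $2x$ onto $S_w$. In particular, $\|\nabla F_w\|_*\ge1/\|w\|$. Since $F_w$ is nondecreasing in $z$, this valley has no floor. Nevertheless, admissibility of $w$ keeps steep paths near the line $\R w$.

\begin{lemma}\label{lem:model}{\bf (Straight valleys attract)}
There are $\eta_0\in\,]0,1[$ and $r,T>0$ with the following property. If $w\in\mathcal W$ and $x:[0,T]\to\R^n$ is $\eta_0$-steep for $F_w$, with $\|\dot x\|=1$ and $|x(0)|\le2r$, then $\dist(x(T),\R w)\le r$.
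\end{lemma}

\begin{proof}
For $w=(y,z)\in\mathcal W$, let $w^*:=(y,g(y))$. Then $\|w^*\|<\|w\|$, and $\|w^*\|=\min_t\|w+te_n\|$ is continuous in $w$. So there is $\sigma\in\,]0,1[$ with $\|w^*\|\le(1-\sigma)\|w\|$ on $\mathcal W$.

Choose $q$ with $\langle q,w\rangle=1$ and $\|q\|_*=1/\|w\|$. Then $\langle q,w^*-w\rangle\le-\sigma$. As $w^*-w$ is a bounded positive multiple of $e_n$, we get $q_n\le-c_0$ for a constant $c_0>0$. Put $\Delta(x):=\dist(x,\R w)$ and
\[
 \Lambda(x):=F_w(x)+\langle q,x\rangle=\max_{p\in S_w}\Big\{\langle p+q,x\rangle-\tfrac14|p|^2\Big\}.
\]
Every vector $p+q$ here is orthogonal to $w$. Moreover, $-q+c_0a\in S_w$ whenever $a\perp w$ and $|a|=1$. These two facts give a constant $C_0$ such that
\begin{equation}\label{Lambda}
 c_0\Delta(x)-C_0\le\Lambda(x)\le\Delta(x)^2+C_0\Delta(x).
\end{equation}

Let $p=\nabla F_w(x)$. If $p_n=0$, then $\langle p,w^*\rangle=-1$, and so
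\begin{equation}\label{slope}
 \|p\|_*\ge\frac1{(1-\sigma)\|w\|}.
\end{equation}
If $p_n>0$, then $2x-p\in\R w$, so $|p|\ge2\Delta(x)$. In both cases \eqref{slope} holds when $\Delta(x)$ is large enough. By \eqref{Lambda}, there is a constant $\Lambda_0>0$ such that \eqref{slope} holds whenever $\Lambda(x)>\Lambda_0$.

Take $\eta_0:=\sigma/2$. At almost every time at which $\Lambda(x(t))>\Lambda_0$,
\[
 \frac d{dt}\Lambda(x(t))\le-\frac{1-\sigma/2}{(1-\sigma)\|w\|}+\frac1{\|w\|}\le-c_1
\]
for a constant $c_1>0$. Set $r:=(\Lambda_0+C_0)/c_0$ and $T:=(4r^2+2C_0r)/c_1$. By \eqref{Lambda}, $\Lambda(x(0))\le c_1T$. Hence $\Lambda(x(T))\le\Lambda_0$, and so $\Delta(x(T))\le r$.
\end{proof}

Now we bend the valley. For $R\ge1$, let $\xi_R(t):=R\,\xi(t/R)$ and
\[
 U(x):=\inf_{t\in\R}\Big\{-t+\tfrac12\rho(\xi_R(t)-x)^2\Big\},\qquad F(x):=\sup_{x'\in\R^n}\big\{U(x')-|x-x'|^2\big\}.
\]
Directly from these formulas, $F$ is nondecreasing in $z$ and
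\begin{equation}\label{period}
 F(x-RDe_n)=F(x)-RP .
\end{equation}

\begin{lemma}\label{lem:local}
For $R\ge8/c_*^2$, the function $F$ is finite and differentiable, and $\nabla F$ is $6$-Lipschitz for $|\cdot|$. Moreover, with $w:=\xi_R'(s)$, the function
\[
 x\mapsto F(\xi_R(s)+x)+s-F_w(x)
\]
and its gradient tend to zero as $R\to\infty$, uniformly for bounded $x$ and uniformly in $s$ and $D$.
\end{lemma}

\begin{proof}
After a translation, assume $s=0$ and $\xi_R(0)=0$. Let $U_w$ be defined as $U$, with $tw$ in place of $\xi_R(t)$. We have
\[
 \tfrac12\rho(tw-x)^2=\max_{p_n\ge0}\big\{\langle p,x-tw\rangle-\tfrac12|p|^2\big\}.
\]
Quadratic programming duality gives $U_w(x)=\max_{p\in S_w}\{\langle p,x\rangle-\frac12|p|^2\}$. Exchanging two suprema, we find
\[
 \sup_{x'}\{U_w(x')-|x-x'|^2\}=F_w(x).
\]

Let $|x|\le A$. The expression minimized in $U(x)$ is at most $A^2/2$ at $t=0$, and it exceeds $A^2$ for $t<-A^2$. For $t\ge8/c_*^2$, Proposition \ref{prop:curve}$(c)$ shows that it is at least
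\[
 -t+\frac{c_*^2}4\min\{t^2,Rt\}-\frac{A^2}2\ge t-\frac{A^2}2 .
\]
So the infimum may be restricted to $|t|\le A^2+8/c_*^2$. The same holds for $U_w$, since $\rho(w)\ge c_*$. As $|\xi_R(t)-tw|\le Ct^2/R$, the function $U$ is finite and $U-U_w\to0$ uniformly on bounded sets.

Both $U$ and $U_w$ are at most $\frac12|\cdot|^2$, and both are at least $-8/c_*^2$ at the origin. For bounded $x$, the suprema over $x'$ may therefore be restricted to a fixed ball. Hence $F-F_w\to0$ uniformly on bounded sets.

Since $\frac12\rho^2$ has a $1$-Lipschitz gradient, $U-\frac12|\cdot|^2$ is concave. Thus $\Phi:=|\cdot|^2-U$ is $1$-strongly convex, and its conjugate $\Phi^*$ has a $1$-Lipschitz gradient. The identity $F(x)=\Phi^*(2x)-|x|^2$ proves the first claim. Finally, for functions with uniformly Lipschitz gradients, local uniform convergence to zero implies the same for the gradients.
\end{proof}

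\begin{proposition}\label{prop:trap}{\bf (Trapping)}
There are $\eta\in\,]0,1[$ and $R,r_1>0$, independent of $D$, such that the tube $\mathcal T:=\{x:\dist(x,\xi_R(\R))\le r_1+1\}$ has the following properties.
\begin{itemize}
\item[$(a)$] $|\nabla F|\asymp1$ on $\mathcal T$.
\item[$(b)$] A path in $\mathcal T$ which is $\eta$-steep for $F$ and starts within distance $2r$ of $\xi_R(\R)$ stays within distance $r_1$ of it.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\eta:=\eta_0/2$ and $r_1:=2r+T\max_{\|v\|=1}|v|$. On the ball $|x|\le r_1+1$ we have $|\nabla F_w|\asymp1$, uniformly in $w\in\mathcal W$. So $(a)$ follows from Lemma \ref{lem:local} for large $R$.

For $(b)$, parametrize the path with $\|\dot x\|=1$. Suppose that $|x(\tau)-\xi_R(s)|\le2r$, and let $w:=\xi_R'(s)$. During $[\tau,\tau+T]$, the path stays within distance $r_1$ of $\xi_R(s)$. For large $R$, Lemma \ref{lem:local} and \eqref{stable} show that $x(\cdot)-\xi_R(s)$ is $\eta_0$-steep for $F_w$ during this time. If the path is defined up to $\tau+T$, Lemma \ref{lem:model} gives $t$ with $|x(\tau+T)-\xi_R(s)-tw|\le r$, and necessarily $|t|\le C$. For large $R$ it follows that $|x(\tau+T)-\xi_R(s+t)|\le2r$. We conclude by induction over $\tau=0,T,2T,\dots$
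\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The number $R$ is now a constant. We write $D$ and $P$ for $RD$ and $RP$, so that still $P\asymp D^2$. The available values of $D$ form a geometric progression of ratio $\sqrt8$.

\medskip
\emph{Step 1: from vertical lines to rays.} The tube $\mathcal T$ lies in a cylinder $\{|y|\le C_1D\}$. Every point of the larger cylinder $\{|y|\le3C_1D\}$ is within distance $CD$ of the curve. By Lemma \ref{lem:local}, Proposition \ref{prop:trap}$(a)$ and \eqref{period}, on this larger cylinder we have
\begin{equation}\label{Fbounds}
 |\nabla F|\le CD,\qquad|F(y,z)-Pz/D|\le CP .
\end{equation}
For the second bound, note that $F(y,z)-Pz/D$ is $D$-periodic in $z$ and that $|F(\xi_R(0))|\le C$.

For a small $\alpha>0$, consider the cone $\mathcal C:=\{(y,z):z>0,\ |y|<3C_1\alpha z\}$. For $x=(y,z)\in\mathcal C$, define
\[
 \Psi(x):=\frac D\alpha\Big(\frac yz,\ \log z\Big),\qquad\phi(x):=\exp\Big(\frac{2\alpha}PF(\Psi(x))\Big).
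\]
The map $\Psi$ sends rays to vertical lines, so $\phi$ is nondecreasing along rays. With constants independent of $\alpha$ and $D$, we have
\begin{equation}\label{chart}
 \Psi'(x)=\frac D{\alpha z}\big(I+O(\alpha)\big),\qquad|\Psi''(x)|\le\frac{CD}{\alpha|x|^2},\qquad\phi(x)\asymp|x|^2,
\end{equation}
where the last relation follows from \eqref{Fbounds}. The chain rule, \eqref{Fbounds} and $P\asymp D^2$ give $|\nabla\phi(x)|\le C|x|$. Also, $\nabla\phi$ is locally Lipschitz, and almost everywhere
\[
 |\nabla^2\phi(x)|\le C\,\frac{\phi(x)}{|x|^2}\Big(\frac{D^4}{P^2}+\frac{D^2}{\alpha P}+\frac{D^2}P\Big)\le\frac C\alpha .
\]

Let $\chi:\R^{n-1}\to[0,1]$ be smooth, equal to $1$ on the ball of radius $2C_1\alpha$, and compactly supported in the open ball of radius $3C_1\alpha$. Define
\[
 h_1(x):=\chi(y/z)\,\phi(x)+\frac\alpha D|x|^2,
\]
where the first term is extended by zero outside $\mathcal C$. By the estimates above, $h_1$ is $L_1$-smooth on $\R^n$, with $L_1$ depending on $\alpha$ but not on $D$. The first term is nonnegative and nondecreasing along rays. Therefore $0$ is the minimizer of $h_1$, and
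\begin{equation}\label{h1rsi}
 \langle\nabla h_1(x),x\rangle\ge\frac{2\alpha}D|x|^2,\qquad\forall\,x\in\R^n .
\end{equation}

On $\Omega:=\Psi^{-1}(\mathcal T)$, relation \eqref{chart} and Proposition \ref{prop:trap}$(a)$ give
\begin{equation}\label{gradh1}
 \nabla h_1(x)=\frac{2D\phi(x)}{Pz}\big(\nabla F(\Psi(x))+O(\alpha)\big),\qquad\frac{2D\phi(x)}{Pz}\asymp\frac{|x|}D,
\end{equation}
again with constants independent of $\alpha$ and $D$. By \eqref{stable}, \eqref{chart} and \eqref{gradh1}, we can fix $\alpha$ so small that $\Psi$ maps every path in $\Omega$ which is $\frac\eta2$-steep for $h_1$ to a path which is $\eta$-steep for $F$. From now on, $\alpha$ and $L_1$ are constants.

\medskip
\emph{Step 2: the iterates stay in $\Omega$.} Let $V:=\{x\in\mathcal C:\dist(\Psi(x),\xi_R(\R))<2r\}$ and $x^0\in V$. Apply steps \eqref{PPA} or \eqref{SD} to $h_1$, with parameters $\beta_k'\le\eta/(8L_1)$.

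By \eqref{opt}, the gradient $p$ of $h_1$ at one of the endpoints of $[x^k,x^{k+1}]$ satisfies $\beta_k'p\in J(v_k)$. Thus $s_k=\beta_k'\|p\|_*$, and $-v_k$ is $0$-steep for $p$ unless both vanish. On the segment,
\[
 \|\nabla h_1(x)-p\|_*\le L_1s_k\le\frac\eta8\|p\|_* .
\]
By \eqref{stable}, the polygonal path through the iterates is $\frac\eta2$-steep for $h_1$. The same estimate gives
\begin{equation}\label{steplength}
 s_k\le2\beta_k'\|\nabla h_1(x^k)\|_*\le\tfrac14\|x^k\|,
\end{equation}
so this path avoids the origin. The closure of $\Omega$ is $\Omega\cup\{0\}$. If the path left $\Omega$, the image of its first exit point would be at distance $r_1+1$ from $\xi_R(\R)$. This contradicts Proposition \ref{prop:trap}$(b)$, applied to the image of the path up to that point. Hence $x^k\in\Omega$ for all $k$.

\medskip
\emph{Step 3: the rate.} On $\Omega$ we have $h_1(x)\asymp|x|^2$ and $|\nabla h_1(x)|\le C|x|/D$. Smoothness and \eqref{steplength} give
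\[
 h_1(x^k)-h_1(x^{k+1})\le4\beta_k'\|\nabla h_1(x^k)\|_*^2\le\frac{C\beta_k'}{D^2}h_1(x^k).
\]
Let $h:=\lambda h_1$ with $\lambda:=\eta L/(8BL_1)$. Then $h$ is $L$-smooth. A step for $h$ with $\beta_k\le B/L$ is a step for $h_1$ with $\beta_k'=\lambda\beta_k\le\eta/(8L_1)$. By \eqref{rsi} and \eqref{h1rsi}, $h$ is strongly star quasiconvex with modulus $c_BL/D$, where $c_B>0$ depends only on the norm and on $B$. When $L/\gamma$ is large, there is an available $D$ between $c_BL/(3\gamma)$ and $c_BL/\gamma$. With this choice, $h$ has modulus $\gamma$ and the first inequality in \eqref{lower} holds. The second follows from the first, because $h_1\asymp\|\cdot\|^2$ on $\Omega$. \qed

\section{The Planar Case}\label{sec:5}

When $n=2$, the homogeneous function $g$ of Lemma \ref{lem:g} is linear, so climbing is impossible. The iterates can still waste time by moving sideways, and how much depends on the norm.

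\begin{theorem}\label{thm:plane}{\bf (A continuum of exponents)}
Let $n=2$.
\begin{itemize}
\item[$(a)$] In every norm, $\mathcal R(\eps)\ge c\,\eps^{3/2}$.
\item[$(b)$] In the $\ell_p$ norm with $1\le p<\infty$, we have $\mathcal R(\eps)\asymp\eps^{\max\{1,\,1/2+1/p\}}$.
\end{itemize}
\end{theorem}

Thus $(a)$ is sharp for $\ell_1$, and also for $\ell_\infty$, which is isometric to $\ell_1$ in the plane. Since $\eps^2/8\le\mathcal R(\eps)\le\eps$, it suffices to consider small $\eps$.

\subsection{Convergence Estimates}

We use the antinorm $\mathcal N(x):=\max_{\|u\|=1}\det(u,x)$, which is a norm on $\R^2$ (see \cite{MS}). Let $\{x^k\}_k$ be generated by \eqref{PPA}. We may assume that no iterate is $0$. Choose $u_k$ with $\|u_k\|=1$ and $\det(u_k,x^{k+1})=\mathcal N(x^{k+1})$, and write
\[
 v_k=\alpha_kx^{k+1}+t_ku_k .
\]

\begin{lemma}\label{lem:anti}{\bf (Monotonicity of the antinorm)}
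We have $|t_k|\le s_k$, $\alpha_k\ge0$ and $\mathcal N(x^k)\ge(1+\alpha_k)\mathcal N(x^{k+1})$.
\end{lemma}

\begin{proof}
The identity $\det(v_k,x^{k+1})=t_k\mathcal N(x^{k+1})$ gives $|t_k|\le s_k$. Hence
\[
 s_k^2=\langle\zeta_k,v_k\rangle\le\alpha_k\langle\zeta_k,x^{k+1}\rangle+s_k^2,
\]
and $\alpha_k\ge0$ by \eqref{radial}. Finally, $\mathcal N(x^k)\ge\det(u_k,x^k)=(1+\alpha_k)\mathcal N(x^{k+1})$.
\end{proof}

Suppose that at most $M$ steps have both endpoints in any given annulus $\{\lambda\le\mathcal N\le2\lambda\}$. Then $\mathcal N(x^k)$ is at least halved every $M+1$ steps, so the rate is at least $\log2/(M+1)$. By homogeneity we take $\lambda=1$. Let $I_0$ be the set of indices of these steps. Lemma \ref{lem:anti} gives
\begin{equation}\label{alphasum}
 \sum_{k\in I_0}\alpha_k\le1 .
\end{equation}

\begin{lemma}\label{lem:count}
Let $I\subseteq I_0$. Suppose that $s_k\ge s>0$ for $k\in I$, and that the polar angles of the points $x^{k+1}$, $k\in I$, lie in four arcs of length at most $a$. Then
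\[
 \#I\le C\big(Q+\sqrt Q/s\big),\qquad Q:=1+a/s .
\]
\end{lemma}

\begin{proof}
List these points in order as $y^1,y^2,\dots$ By \eqref{sep}, $\|y^j-y^i\|\ge s\sqrt{j-i}$ for $i<j$. In the annulus, $\|x-y\|\le C(|\mathcal N(x)-\mathcal N(y)|+\angle(x,y))$. So we can split the arcs into $Q'\le CQ$ cells such that
\[
 \mathcal N(y^i)-\mathcal N(y^j)\ge cs\sqrt{j-i}
\]
whenever $i<j$ and the two points have their angles in the same cell.

Consider a block of $2Q'$ consecutive points. Start at the first one and jump to the last point of the block in the same cell, allowing a jump of length zero. Then move to the next point and repeat. No cell is used twice, so there are at most $Q'$ jumps, and their lengths $j-i$ add up to at least $Q'$. Since $\mathcal N$ is nonincreasing along the sequence and the square root is subadditive, $\mathcal N$ drops by at least $cs\sqrt{Q'}$ within the block. There are therefore at most $C/(s\sqrt{Q'})$ disjoint blocks, which proves the bound.
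\end{proof}

Part $(a)$ of Theorem \ref{thm:plane} follows by taking $I=I_0$, $a=\pi/2$ and, by \eqref{radial}, $s=c\eps$. This also gives the lower estimate for $\mathcal R$ in $(b)$ when $p=1$.

Now consider the $\ell_p$ norm with $1<p<\infty$. Let $\psi(t):={\rm sign}(t)|t|^{p-1}$, applied to vectors coordinatewise. For $k\in I_0$, put $\hat v:=v_k/s_k$ and $\hat u:=t_ku_k/s_k$. Both lie in the unit ball, $\zeta_k=s_k\psi(\hat v)$, and $|\hat v-\hat u|\le C\alpha_k/s_k$. The optimality condition for $u_k$ says that $\psi(u_k)\perp x^{k+1}$. Hence $\psi(\hat u)\perp x^{k+1}$, and \eqref{radial} gives a coordinate $i$ with
\begin{equation}\label{psi}
 c\eps\le s_k|\psi(\hat v_i)-\psi(\hat u_i)| .
\end{equation}

If $p\ge2$, then $\psi$ is Lipschitz on $[-1,1]$, so $\alpha_k\ge c\eps$. By \eqref{alphasum}, $\#I_0\le C/\eps$, which proves $(b)$ for $p\ge2$.

If $1<p<2$, put $\tau:=\eps^{1/(2p)}$ and $I:=\{k\in I_0:\alpha_k\le\eps\tau^{2-p}\}$. By \eqref{alphasum}, $\#(I_0\setminus I)\le\tau^{-p-2}$. For $k\in I$, let $m:=\max\{|\hat v_i|,|\hat u_i|\}$. We have the elementary bound
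\[
 |\psi(\hat v_i)-\psi(\hat u_i)|\le2\min\big\{|\hat v_i-\hat u_i|\,m^{p-2},\ m^{p-1}\big\}.
\]
With \eqref{psi}, the first term gives $c\eps\le\alpha_km^{p-2}$, so $m\le C\tau$. The second then gives $s_k\ge c\eps\tau^{1-p}=c\tau^{p+1}$. It follows that $|\hat v-\hat u|\le C\tau$, so $\|\hat u\|\ge\frac12$ for small $\eps$. Thus one coordinate of $u_k$ has absolute value at most $C\tau$. Consequently $\psi(u_k)$, and hence $x^{k+1}$, makes an angle at most $C\tau^{p-1}$ with a coordinate axis. Lemma \ref{lem:count} applies with $s=c\tau^{p+1}$ and $Q\le C\tau^{-2}$, and gives $\#I\le C\tau^{-p-2}$. Therefore
\[
 \mathcal R(\eps)\ge c\tau^{p+2}=c\,\eps^{1/2+1/p}.
\]

\subsection{Matching Examples}

It remains to prove $\mathcal R(\eps)\le C\eps^{1/2+1/p}$ for $1\le p<2$. We use the following criterion, valid in every norm.

\begin{lemma}\label{lem:interp}{\bf (Prescribing the iterates)}
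Let $0<\delta\le\frac14$, and let $x^k\to0$ be nonzero points. Suppose that for every $k$:
\begin{itemize}
\item[$(i)$] some $\zeta_k\in J(v_k)$ satisfies $\langle\zeta_k,x^{k+1}\rangle\ge\frac{2\eps}\delta r_{k+1}^2$;
\item[$(ii)$] $\|x-x^k\|^2\ge(1+4\delta)\sum_{i=k}^{j-1}s_i^2$ for all $j\ge k+2$ and $x\in[0,x^j]$.
\end{itemize}
Then $\{x^k\}_k$ is generated by \eqref{PPA} for some problem \eqref{P} satisfying \eqref{ssq}, with $\beta\gamma=2\eps$.
\end{lemma}

\begin{proof}
The numbers $G_j:=(1+2\delta)\sum_{i\ge j}s_i^2$ are finite by $(ii)$. On the closed set $K:=\bigcup_j[0,x^j]$, define
\[
 G(x):=\inf\{G_j:x\in[0,x^j]\},\qquad h(x):=\frac{G(x)}{2\beta}+\frac\gamma4\|x\|^2 .
\]
The nonempty sublevel sets of $G$ are closed and star-shaped at $0$, so $h$ is lsc and satisfies \eqref{ssq}. Since $G(x^{k+1})\le G_{k+1}$, it suffices to show that
\begin{equation}\label{global}
 G_j+\eps\|x\|^2+\|x-x^k\|^2\ge G_{k+1}+\eps r_{k+1}^2+s_k^2,\qquad\forall\,j,\ \forall\,x\in[0,x^j].
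\end{equation}

If $j=k+1$ and $x=(1-\lambda)x^{k+1}$, then $\|x-x^k\|^2\ge s_k^2+2\lambda\eps r_{k+1}^2$ by $(i)$, and \eqref{global} follows.

For other $j$, let $d:=\|x-x^k\|$. By $(i)$, $2\eps r_{k+1}\le\delta s_k$, so
\[
 \eps(r_{k+1}^2-\|x\|^2)\le2\eps r_{k+1}(d+s_k)\le\delta d^2+2\delta s_k^2 .
\]
Thus \eqref{global} follows from $(1-\delta)d^2\ge G_k-G_j$. This is trivial for $j\le k$. For $j\ge k+2$ it follows from $(ii)$, because $(1-\delta)(1+4\delta)\ge1+2\delta$.
\end{proof}

Let $1\le p<2$, and fix $\delta\in\,]0,\frac14]$ with $1+4\delta<2^{2/p-1}$. For a small $a_0>0$ and an integer $M\ge5$, put $a:=a_0M^{1-p}$ and $s:=a/M^2$. Define $x^k:=e^{-z_k}(y_k,1)$, starting from $y_0=z_0=0$ and alternating two phases:
\begin{itemize}
\item a \emph{lane} of $M^2$ steps, in which $y$ moves from one end of $[0,a]$ to the other in steps of size $s$, and $z$ increases by $s/M$ per step;
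\item a \emph{drop} of $3M$ steps, in which $y$ is fixed and $z$ increases by $s$ per step.
\end{itemize}
Below, $o(1)$ tends to zero as $a_0\to0$ and $M\to\infty$, uniformly in the indices. We first fix $a_0$ small and then take $M$ large.

\medskip
\emph{Condition $(i)$.} In a lane, $e^{z_{k+1}}v_k=s\big(\pm1+o(1),\,(1+o(1))/M\big)$. In a drop, $v_k=(e^s-1)x^{k+1}$. In both cases $s_k=(1+o(1))se^{-z_k}$. Take $\zeta_k:=s_k\psi(v_k/s_k)\in J(v_k)$, with $\psi={\rm sign}$ when $p=1$. In a lane,
\[
 \langle\zeta_k,x^{k+1}\rangle\ge s_ke^{-z_{k+1}}\big((1-o(1))M^{1-p}-a\big)\ge\tfrac12sM^{1-p}r_{k+1}^2 .
\]
In a drop, $\langle\zeta_k,x^{k+1}\rangle\ge sr_{k+1}^2$. So $(i)$ holds whenever $\eps\le\frac14\delta a_0M^{-2p}$.

\medskip
\emph{Condition $(ii)$.} We claim that for $j\ge k+2$,
\begin{equation}\label{zigzag}
 \|(y_j-y_k,\,z_j-z_k)\|^2\ge2^{2/p-1}s^2(j-k).
\end{equation}
If the steps from $k$ to $j$ contain no complete drop, they meet at most one lane. Then $|y_j-y_k|+z_j-z_k\ge s(j-k)$, and \eqref{zigzag} follows from $\|\cdot\|_p\ge2^{1/p-1}\|\cdot\|_1$ and $j-k\ge2$. If they contain exactly $l\ge1$ complete drops, then $z_j-z_k\ge3lMs$ and $j-k\le(l+1)M^2+3(l+2)M\le4lM^2$. This again gives \eqref{zigzag}.

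Rescale so that $z_k=0$. A point of $[0,x^j]$ has the form $x=e^{-z}(y_j,1)$ with $z_j\le z\le\infty$. If $z\le a_0$, then
\[
 \|x^k-x\|=(1+o(1))\|(y_k-y_j,z)\|\ge(1-o(1))\|(y_k-y_j,z_j)\| .
\]
Now $(ii)$ follows from \eqref{zigzag}, the choice of $\delta$, and $s_i\le(1+o(1))s$ for $i\ge k$. If $z>a_0$, then $\|x^k-x\|\ge1-e^{-a_0}$. On the other hand, $z_i$ increases by at least $s/M$ per step, so $\sum_{i\ge k}s_i^2\le CsM\le C/M$. Hence $(ii)$ holds for large $M$.

\medskip
Finally, $z$ increases by $4sM$ every $M^2+3M$ steps. For small $\eps$, take the largest integer $M$ with $\eps\le\frac14\delta a_0M^{-2p}$. Lemma \ref{lem:interp} gives
\[
 \mathcal R(\eps)\le4s/M=4a_0M^{-p-2}\le C\eps^{1/2+1/p},
\]
and Theorem \ref{thm:plane} is proved. \qed

\section{Conclusions and Future Work}\label{sec:6}

Strong star quasiconvexity gives linear convergence in every norm. For $n\ge3$, it gives the rate of the strongly convex case exactly when the norm comes from an inner product. In all other norms, the bound obtained from the PL argument has the correct order. In the plane, every exponent between $1$ and $3/2$ occurs for the PPA.

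Three questions remain open. The constants in Theorem \ref{thm:main} come partly from compactness, so we do not know how large $L/\gamma$ must be before the loss appears in a given norm. The theorem allows arbitrary parameters up to a fixed multiple of $1/L$, but it does not cover unrestricted line searches or momentum. Finally, the planar examples are nonsmooth, and the planar exponents of steepest descent on smooth functions are still to be determined.

\end{document}
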